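\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{The Min--Max Energy of Spherical Bipartite Models with a Linear Species and the Solvability of Gaussian Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limiting min--max energy of spherical bipartite spin glasses that are linear in the maximizing species. Equivalently, we find the smallest residual of $\alpha N$ i.i.d.\ isotropic Gaussian polynomial equations of fixed degree in $N$ unknowns. The unknowns lie on a sphere, or on a product of a fixed number of spheres of proportional dimensions. The answer is a variational formula of Crisanti--Sommers type, and no convexity is assumed. We deduce the sharp threshold in $\alpha$ for the existence of an exact real solution. For pure models we reduce the formula to a finite-dimensional one. This gives the limit of the least singular value of a Gaussian tensor of fixed order and proportional dimensions.
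\end{abstract}

\section{Introduction}

Bipartite spin glasses are the basic mean-field models with a non-convex covariance. Building on \cite{AC,McKenna,Subag17}, Kivimae \cite{Kivimae} found the ground state energy of the pure spherical bipartite model with both degrees at least $97$, by a second moment computation for its critical points. The ground state problem has since been treated in \cite{SubagTAP,BS}, and Chen and Mourrat \cite{CM} have now identified the free energy of non-convex multi-species spherical models. In these works the species optimize the Hamiltonian together. A bipartite Hamiltonian also poses a second extremal problem, in which one species minimizes and the other then maximizes. This paper is about that problem.

Suppose that a pure model has degree at least two in the maximizing species. Then the minimizer has no influence at leading order, because lower deviations of the ground state are superexponentially unlikely \cite{HS} and survive a union bound over a net. We therefore take the maximizing species to be linear. We allow the minimizer an arbitrary mixture and several species of its own.

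Fix $k\ge1$, numbers $\gamma_1,\dots,\gamma_k>0$ with sum one, and $\alpha>0$. Take integers $N_s=\gamma_sN+O(1)$ and $M=\alpha N+O(1)$. Let $X_N=\prod_{s=1}^kS^{N_s-1}$ be a product of unit spheres, and let $R(x,x')=(x_s\cdot x_s')_{s\le k}$. A \emph{mixture} is a polynomial $\xi(r_1,\dots,r_k)$ with nonnegative coefficients and $\xi(\one)=1$, where $\one=(1,\dots,1)$. Constant and linear terms are allowed. We fix a mixture $\xi$ in which every variable appears. Let $F=(F_1,\dots,F_M)$ consist of independent centered Gaussian polynomials with
\[
\E[F_i(x)F_i(x')]=\xi(R(x,x')).
\]
The Hamiltonian is $H_N(x,\tau)=\sqrt N\,F(x)\cdot\tau$ on $X_N\times S^{M-1}$. Its covariance is $N\xi(R(x,x'))\,\tau\cdot\tau'$, and
\[
\frac1N\min_{x}\max_{\tau}H_N(x,\tau)=\frac1{\sqrt N}\min_{x\in X_N}|F(x)|.
\]

A \emph{path} is a right-continuous, coordinatewise nondecreasing map $q:[0,\infty)\to[0,1]^k$ that equals $\one$ for large arguments. For a scalar path $Q$, $t\in[0,1]$ and $b>0$, put
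\begin{equation}\label{eq:I}
\chi_Q(t)=\int_0^\infty\big(1-\max(Q(u),t)\big)\,du,\qquad I(b,Q)=\int_0^1\frac{dt}{b+\chi_Q(t)}.
\end{equation}
With $q$ ranging over paths and $b$ over $(0,\infty)^k$, define
\begin{equation}\label{eq:E}
\cE(\alpha)=\sup_{q,b}\Big\{\alpha\, I\big(1+b\cdot\nabla\xi(\one),\,\xi\circ q\big)-\sum_{s=1}^k\gamma_sI(b_s,q_s)\Big\}.
\end{equation}
The expression in braces is at most $\alpha$ and tends to zero as all $b_s\to\infty$, so $0\le\cE(\alpha)\le\alpha$. Our main result is the following.

\begin{theorem}\label{thm:main}
For all $\xi$, $\gamma$ and $\alpha$ as above, almost surely
\[
\lim_{N\to\infty}\frac1N\min_{x\in X_N}\max_{\tau\in S^{M-1}}H_N(x,\tau)=\sqrt{\cE(\alpha)}.
\]
\end{theorem}

When $\cE(\alpha)=0$, this produces approximate solutions of $F(x)=0$. The next result concerns exact ones. Let
\begin{equation}\label{eq:alphac}
\alpha_c=\inf_{q,b}\frac{\sum_s\gamma_sI(b_s,q_s)}{I(b\cdot\nabla\xi(\one),\,\xi\circ q)}.
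\end{equation}

\begin{theorem}\label{thm:sat}
We have $0<\alpha_c\le1$. The probability that $F$ has a zero on $X_N$ tends to one if $\alpha<\alpha_c$. It tends to zero if $\alpha>\alpha_c$, and in that case $\cE(\alpha)>0$.
\end{theorem}

For pure models, one step of replica symmetry breaking is enough.

\begin{theorem}\label{thm:pure}
Let $\xi(r)=\prod_sr_s^{p_s}$ with integers $p_s\ge1$. Then
\begin{equation}\label{eq:pure}
\cE(\alpha)=\sup_{m>0,\ b\in(0,\infty)^k}\frac1m\Big[\alpha\log\Big(1+\frac{m}{1+\sum_sp_sb_s}\Big)-\sum_s\gamma_s\log\Big(1+\frac m{b_s}\Big)\Big].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:tensor}
Let $T$ be an $M\times N_1\times\dots\times N_k$ tensor with independent standard Gaussian entries, and let $s_{\min}(T)=\min_{x\in X_N}|T(\,\cdot\,,x_1,\dots,x_k)|$. Then $s_{\min}(T)^2/N$ converges almost surely to the right side of \eqref{eq:pure} with all $p_s=1$.
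\end{corollary}

For $k=1$ the limit is $(\sqrt\alpha-1)_+^2$, which is the Gaussian case of the Bai--Yin law \cite{BY}. For a $4n\times n\times n$ tensor, numerical evaluation of \eqref{eq:pure} gives $s_{\min}\approx0.34\sqrt n$. The lower bound $\sqrt M-\sqrt{N_1}-\sqrt{N_2}$ from Gordon's inequality \cite{Gordon} vanishes in this case.

We turn to earlier work. For a single sphere, random nonlinear least squares problems of this type were analyzed with the replica method by Fyodorov \cite{Fyodorov} and Urbani \cite{Urbani}, and functionals of the kind we obtain arise in such computations. Montanari and Subag \cite{MS} studied the model rigorously. They bounded the solvability threshold from below by a second moment argument and from above by Gaussian comparison, and these bounds do not match in general. Algorithms and their limits are studied in \cite{MS,MS26}. The free energy of the spherical perceptron, where $\xi(r)=r$ and the square is replaced by a bounded continuous potential, was recently found in \cite{perceptron}. The \emph{largest} singular value of a Gaussian tensor is an ordinary ground state energy; see \cite{DM,BS,Stojnic}. To our knowledge, neither the min--max value nor the threshold was known for general $\xi$, and the value was not known for nonlinear pure models.

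We prove Theorem \ref{thm:main} by computing the free energy of $-\beta|F|^2/2$. Both bounds rest on one calculation, the cost of adding a random equation, which we carry out using Panchenko's ultrametricity and synchronization theorems \cite{PanUM,PanMS}. The upper bound adapts Mourrat's argument at a contact point \cite{Mourrat}, with the number of equations as the time variable. The lower bound follows the telescoping scheme of Aizenman, Sims and Starr \cite{ASS}, but does not expand the Hamiltonian in new coordinates. We use instead that deleting a dimension of a sphere amounts to adding a random linear equation. The overlap of the maximizing species then never appears. This also explains why the same function $I$ gives both terms of \eqref{eq:E}.

For Theorem \ref{thm:pure} we return to the two-point function of \cite{Subag17,Kivimae}. We smooth it so that no Hessian determinants occur, and we bound it for all degrees by an algebraic identity. We do not treat mixtures that contain both linear and nonlinear terms in $\tau$, nor exact solvability at $\alpha=\alpha_c$.

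Section \ref{sec:outline} states four auxiliary results and derives the theorems from them. Section \ref{sec:cavity} computes the cost of an equation. Sections \ref{sec:upper}, \ref{sec:lower} and \ref{sec:lemmas} prove the auxiliary results. Appendix \ref{app:cov} contains a covariance computation, and Appendix \ref{app:rpc} collects the known facts that we use about cascades and overlap arrays.

\subsection{Notation}

We write $dx$ for the uniform probability measure on a product of spheres. Constants $c,C>0$ do not depend on $N$ and may change from line to line. From \eqref{eq:I},
\begin{equation}\label{eq:Ifacts}
I(\lambda b,Q(\cdot/\lambda))=\frac{I(b,Q)}\lambda,\qquad |I(b,Q)-I(b',Q')|\le\frac{|b-b'|+\|Q-Q'\|_{L^1}}{bb'}.
\end{equation}
Let $\cQ_1$ be the set of paths equal to $\one$ on $[1,\infty)$. Let $\cQ\subset\cQ_1$ consist of those with $\sup_{u<1}q_s(u)<1$ for every $s$. For a scalar path of the latter kind, the Crisanti--Sommers entropy is
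\[
S(Q)=\frac12\int_0^1\Big(\frac1{\chi_Q(t)}-\frac1{1-t}\Big)dt.
\]
The integrand is nonnegative and vanishes near $t=1$. If $Q=1$ on $[1,\infty)$ and $\eta>0$, let $Q^{[\eta]}$ equal $Q/(1+\eta)$ on $[0,1)$ and $1$ afterwards. Then $(1+\eta)\chi_{Q^{[\eta]}}(t/(1+\eta))=\eta+\chi_Q(t)$ for $t\in[0,1]$, so
\begin{equation}\label{eq:SI}
2S(Q^{[\eta]})=I(\eta,Q)-\log(1+1/\eta).
\end{equation}

We realize $F$ as a finite sum of independent Gaussian tensors, one for each monomial of $\xi$. Let $\Lambda_N$ be the supremum of $N^{-1/2}(|F|+\|dF\|+\|d^2F\|)$ over the product of the unit balls, where the norms are operator norms. The usual net bound for tensors of fixed order (see \cite{TS}) gives
\begin{equation}\label{eq:Lambda}
\E\Lambda_N^2\le C,\qquad \P(\Lambda_N>C)\to0.
\end{equation}
Since $\xi(\one)=1$, the variable $\min|F|$ is a $1$-Lipschitz function of the standard Gaussian coefficients. Hence
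\begin{equation}\label{eq:conc}
\P\big(\big|\min|F|-\E\min|F|\big|>\epsilon\sqrt N\big)\le2e^{-\epsilon^2N/2}.
\end{equation}

\section{Outline of the Proofs and Auxiliary Results}\label{sec:outline}

For $\beta>0$ and $q\in\cQ$, set
\[
f_N(\beta)=\frac1N\E\log\int_{X_N}e^{-\beta|F(x)|^2/2}dx,\qquad \cP_\beta(q)=\sum_s\gamma_sS(q_s)-\frac\alpha2I(1/\beta,\xi\circ q).
\]
The first two results identify the limit of the free energy at every temperature.

\begin{proposition}\label{prop:upper}
For every $\beta>0$, $\limsup_Nf_N(\beta)\le\inf_{\cQ}\cP_\beta$.
\end{proposition}

\begin{proposition}\label{prop:lower}
For every $\beta>0$, $\liminf_Nf_N(\beta)\ge\inf_{\cQ}\cP_\beta$.
\end{proposition}

To pass from approximate to exact solutions, we hold a few coordinates in reserve. For $\epsilon\in(0,1)$ and $N'=\lfloor(1-\epsilon)N\rfloor$, regard $X_{N'}$ as the subset of $X_N$ where the additional coordinates vanish.

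\begin{lemma}\label{lem:jac}
Assume $\alpha<1-\epsilon$. Let $x^*\in X_{N'}$ be a measurable function of $F|_{X_{N'}}$, and let $J:T_{x^*}X_N\to\R^M$ be the derivative of $F$ at $x^*$. There is $c>0$ such that, with probability tending to one, $|J^{\mathsf T}v|\ge c\sqrt N|v|$ for all $v\in\R^M$.
\end{lemma}

The last result is the second moment estimate. Denote the right side of \eqref{eq:pure} by $\cE_1(\alpha)$. As before, $0\le\cE_1(\alpha)\le\alpha$.

\begin{lemma}\label{lem:second}
Let $\xi$ be pure, $\alpha\ge1$ and $\theta\in(0,1)$. There is $C$ such that for large $N$,
\[
\P\Big(N^{-1/2}\min|F|\le\sqrt{\cE_1(\alpha)}+\sqrt{3(1-\theta)(1+\alpha)}\Big)\ge N^{-C}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\beta\ge2$, a ball of radius $1/\beta$ in $X_N$ has measure at least $e^{-CN\log\beta}$. On such a ball around a minimizer, $|F|^2\le\min|F|^2+2N\Lambda_N^2/\beta$. By \eqref{eq:Lambda},
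\[
0\le-\frac2\beta f_N(\beta)-\frac1N\E\min|F|^2\le\frac{C\log\beta}\beta,
\]
with $C$ independent of $\beta$. By the two propositions and \eqref{eq:conc}, it remains to prove that
\begin{equation}\label{eq:zeroT}
\lim_{\beta\to\infty}\ \sup_{q\in\cQ}\Big(-\frac2\beta\cP_\beta(q)\Big)=\cE(\alpha).
\end{equation}

Given $q\in\cQ$, put $\hat q=q(\cdot/\beta)$ and $b=\beta^{-1}\one$. Since $\chi_{q_s}(t)\le1-t$, adding $\beta^{-2}$ to both denominators in $S(q_s)$ decreases the integrand. With \eqref{eq:Ifacts} this gives
\[
2S(q_s)\ge\beta I(b_s,\hat q_s)-\log(1+\beta^2),\qquad I(1/\beta,\xi\circ q)\le\beta I(1+b\cdot\nabla\xi(\one),\xi\circ\hat q)+C.
\]
Thus the supremum in \eqref{eq:zeroT} is at most $\cE(\alpha)+o(1)$.

Conversely, fix $(q,b)$ as in \eqref{eq:E}. For large $\beta$ we have $q(\beta\,\cdot)\in\cQ_1$. Define $q^\beta\in\cQ$ by $q^\beta_s=(q_s(\beta\,\cdot))^{[b_s/\beta]}$. By \eqref{eq:Ifacts} and \eqref{eq:SI}, $2S(q_s^\beta)/\beta\to I(b_s,q_s)$. For each $t<1$,
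\[
\beta\chi_{\xi\circ q^\beta}(t)=\int_0^\beta\Big[1-\max\Big(\xi\Big(\Big(\frac{q_s(v)}{1+b_s/\beta}\Big)_{s\le k}\Big),t\Big)\Big]dv\longrightarrow\chi_{\xi\circ q}(t)+b\cdot\nabla\xi(\one).
\]
The last term comes from the range where $q(v)=\one$. Dominated convergence now gives $I(1/\beta,\xi\circ q^\beta)/\beta\to I(1+b\cdot\nabla\xi(\one),\xi\circ q)$. This proves \eqref{eq:zeroT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sat}]
Let $c\in(0,1]$ be the coefficient of a monomial of $\xi$ that contains $r_1$. Then $1-\xi(r)\ge c(1-r_1)$ on $[0,1]^k$, so $\chi_{\xi\circ q}\ge c\chi_{q_1}$. Also $b\cdot\nabla\xi(\one)\ge cb_1$. Hence $\alpha_c\ge c\gamma_1$. Next take $q=0$ on $[0,1)$, $q=\one$ afterwards, and $b=\eta\one$ with $\eta\to0$. The numerator and denominator in \eqref{eq:alphac} are both $\log(1/\eta)+O(1)$, so $\alpha_c\le1$.

If $\alpha\le\alpha_c$, the expression in \eqref{eq:E} is never positive, and $\cE(\alpha)=0$. If $\alpha>\alpha_c$, choose $(q,b)$ whose ratio in \eqref{eq:alphac} is below $\alpha$, and insert $(q(\cdot/\lambda),\lambda b)$ in \eqref{eq:E}. By \eqref{eq:Ifacts} the result is positive for large $\lambda$. So $\cE(\alpha)>0$, and Theorem \ref{thm:main} rules out a zero.

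Now let $\alpha<\alpha_c$, and choose $\epsilon$ with $\alpha/(1-\epsilon)<\alpha_c$. Let $x^*$ be a measurably chosen minimizer of $|F|$ on $X_{N'}$. Theorem \ref{thm:main}, applied on $X_{N'}$, gives $|F(x^*)|/\sqrt N\to0$. For $v\in T_{x^*}X_N$ with $|v|\le1$, put
\[
f(v)=N^{-1/2}F\big(((x_s^*+v_s)/|x_s^*+v_s|)_{s\le k}\big).
\]
By \eqref{eq:Lambda} and Lemma \ref{lem:jac}, with probability tending to one, $df$ is $C$-Lipschitz and $df(0)$ has a right inverse $B$ with $\|B\|\le C$. The map $w\mapsto w-f(Bw)$ has derivative $(df(0)-df(Bw))B$. It is therefore $\frac12$-Lipschitz on a ball $\{|w|\le r\}\subset\R^M$, with $r>0$ independent of $N$. It maps this ball to itself once $|f(0)|\le r/2$. Its fixed point gives a zero of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pure} and Corollary \ref{cor:tensor}]
Let $q=0$ on $[0,m)$ and $q=\one$ afterwards. Then $\xi\circ q=q_s$ and $I(b_s,q_s)=m^{-1}\log(1+m/b_s)$. Hence $\cE\ge\cE_1$. For $\alpha\ge1$, combine Lemma \ref{lem:second} with \eqref{eq:conc} and Theorem \ref{thm:main}, and let $\theta\to1$. This gives $\cE\le\cE_1$. For $\alpha\le1$ we have $\cE_1(\alpha)=0$, because $1+\sum_sp_sb_s$ exceeds each $b_s$. In this case $\cE(\alpha)\le\cE(1)=\cE_1(1)=0$ as well. The corollary is the case $\xi(r)=r_1\cdots r_k$.
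\end{proof}

\section{The Cost of Adding an Equation}\label{sec:cavity}

In this section and the next two, $\beta$ is fixed and constants may depend on it. We enrich the model with three independent families of random variables.
\begin{itemize}
\item The number of equations is a Poisson variable $\Pi_t$ of mean $t$.
\item For $L\ge1$ and $u_\ell=\ell/(L+1)$, we take a Ruelle cascade $(v_a)_{a\in\N^L}$ with parameters $u_1,\dots,u_L$. We attach an independent standard Gaussian vector $z_{s,a|\ell}\in\R^{N_s}$ to each species and each vertex $a|\ell$ of the tree, $0\le\ell\le L$.
\item We list the nonconstant monomials in $k$ variables as $\mathfrak m_1,\mathfrak m_2,\dots$, with $\deg\mathfrak m_j\le j$. We take independent centered Gaussian fields $g_j$ with covariances $\mathfrak m_j(R)$.
\end{itemize}
For $\delta=(\delta_{s\ell})\in[0,\infty)^{k(L+1)}$ and $y\in[0,3]^\N$, let
\begin{align*}
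\cH(x,a)={}&-\frac\beta2\sum_{i\le\Pi_t}F_i(x)^2+\sum_{s,\ell}\Big(\sqrt{N\delta_{s\ell}}\,z_{s,a|\ell}\cdot x_s-\frac{N\delta_{s\ell}}2\Big)\\
&+N^{3/8}\sum_j2^{-j}y_jg_j(x).
\end{align*}
Put $Z=\sum_av_a\int e^{\cH(x,a)}dx$, $A_N(t,\delta,y)=\E\log Z$ and $|\delta|=\sum\delta_{s\ell}$. We write $\la\cdot\ra$ for the Gibbs average, $(x^i,a^i)$ for independent samples, $R^{ij}=R(x^i,x^j)$, and $a^1\wedge a^2$ for the depth of the last common ancestor.

Let $F_0$ be a fresh equation. Differentiating the Poisson law and integrating by parts in the Gaussian variables, we get
\begin{align}
\partial_tA_N&=\E\log\la e^{-\beta F_0^2/2}\ra\in[-\beta/2,0],\label{eq:dt}\\
\partial_{\delta_{s\ell}}A_N&=-\tfrac N2\,\E\la R_s^{12}\,1\{a^1\wedge a^2\ge\ell\}\ra,\label{eq:dd}\\
\partial_{y_j}A_N&=N^{3/4}4^{-j}y_j\big(1-\E\la\mathfrak m_j(R^{12})\ra\big)\in[0,\,2N^{3/4}4^{-j}y_j].\label{eq:dy}
\end{align}
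The derivatives are one-sided at the boundary. In particular, $y$ affects $A_N$ by at most $3N^{3/4}$. Since each equation changes the expected logarithm by at most $\beta/2$,
\begin{equation}\label{eq:depoisson}
A_N(\alpha N,0,y)=Nf_N(\beta)+O(N^{3/4}).
\end{equation}

Let $h=N^{-1/8}$ and
\[
\Delta_j=A_N(t,\delta,y+he_j)+A_N(t,\delta,y-he_j)-2A_N(t,\delta,y).
\]
This is nonnegative by convexity. Fix $L$. A sequence $(t_N,\delta_N,y_N)$, possibly defined along a subsequence of $N$, is \emph{regular} if $t_N=O(N)$, $|\delta_N|=O(1)$, $y_N\in[1,2]^\N$, and $\Delta_j=o(N^{5/8})$ for each $j$.

\begin{lemma}\label{lem:cavity}
For every regular sequence there are a subsequence and a path $\bar q\in\cQ_1$ with the following properties.
\begin{enumerate}
\item[(i)] The law of $R^{12}$ under $\E\la\cdot\ra$ converges to that of $\bar q(U)$, with $U$ uniform on $[0,1)$.
\item[(ii)] Fix mixtures $\nu_1,\dots,\nu_n$ and numbers $\eta_1,\dots,\eta_n>0$. Let $Y_i$ be fresh independent centered Gaussian fields with covariances $\nu_i(R)$. Then
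\[
\E\log\Big\la\exp\Big(-\sum_{i\le n}\frac{Y_i(x)^2}{2\eta_i}\Big)\Big\ra\longrightarrow-\frac12\sum_{i\le n}I(\eta_i,\nu_i\circ\bar q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\mathrm{Var}(\log Z)\le CN$, uniformly in $y\in[0,3]^\N$. Apply the Efron--Stein inequality to three independent blocks. The first block is the Poisson family of equations. By the Poincar\'e inequality for Poisson processes and Jensen's inequality, it contributes at most $t\,\E(\log\la e^{-\beta F_0^2/2}\ra)^2\le3\beta^2t/4$. The second consists of the vectors at the root and the fields $g_j$. By the Gaussian Poincar\'e inequality, it contributes at most $N|\delta|+3N^{3/4}$. The third consists of the cascade weights and the remaining vectors. It contributes a constant, by fact (C1) of Appendix \ref{app:rpc}.

Next we derive the Ghirlanda--Guerra identities. Fix $j$, and let $\bar g=\E\la g_j\ra$ and $\lambda=2^{-j}N^{1/4}$. Let $Z_\pm$ be the partition functions at $y\pm he_j$, so that $\la e^{\pm\lambda g_j}\ra=Z_\pm/Z$. By Jensen's inequality,
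\[
\lambda\la|g_j-\bar g|\ra\le\log2+\max_\pm\big(\log Z_\pm-\log Z\mp\lambda\bar g\big).
\]
The two variables in the maximum have nonnegative means, whose sum is $\Delta_j$. Therefore
\[
\E\la|g_j-\bar g|\ra\le\lambda^{-1}\big(\Delta_j+C\sqrt N\big)=o(N^{3/8}).
\]
Let $f$ be a bounded function of the overlaps of $m\ge2$ samples. Gaussian integration by parts gives
\begin{multline*}
\frac{\E\la f\,(g_j(x^1)-\bar g)\ra}{2^{-j}y_jN^{3/8}}\\
=\sum_{i=2}^m\E\la f\,\mathfrak m_j(R^{1i})\ra+\E\la f\ra\,\E\la\mathfrak m_j(R^{12})\ra-m\,\E\la f\,\mathfrak m_j(R^{1,m+1})\ra.
\end{multline*}
The left side tends to zero. Pass to a subsequence along which the overlap array converges in law. Since monomials determine measures on $[-1,1]^k$, the limit satisfies \eqref{eq:GG}. Fact (C3) then supplies a path $\bar q$ for which (i) holds.

For (ii), call the Gibbs average $W$. It lies in $(0,1]$, and $\E(\log W)^2\le C$ by Jensen's inequality. Replacing $\log W$ by $\max(\log W,-T)$ thus changes its mean by at most $C/T$. The truncated logarithm is a uniform limit of polynomials on $[0,1]$. Moreover,
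\[
\E W^m=\E\Big\la\prod_{i\le n}\det\Big(\mathrm{Id}+\eta_i^{-1}\big(\nu_i(R^{ll'})\big)_{l,l'\le m}\Big)^{-1/2}\Big\ra.
\]
So $\E\log W$ is approximated, to any given accuracy, by the mean of a fixed continuous function of finitely many overlaps.

The same approximation applies to a cascade with $L'$ levels whose overlaps are $q_{a^l\wedge a^{l'}}$ off the diagonal and $\one$ on it. In that model, $Y_i$ is the Gaussian field on the tree plus an independent noise of variance $1-\nu_i(q_{L'})$, which is averaged inside $W$. By (C3) and \eqref{eq:Ifacts}, it suffices to verify the formula for these cascades.

We use the recursion in (C1), which is additive over $i$. The averaging of the noise is one more step, with parameter $u_{L'+1}=1$. Fix $i$, and write $Q_\ell=\nu_i(q_\ell)$, $Q_{L'+1}=1$, and $Q$ for the corresponding step path. Put $D_\ell=\eta_i+\chi_Q(Q_\ell)$. On $(Q_{\ell-1},Q_\ell)$ the function $\chi_Q$ has slope $-u_\ell$, so $D_{\ell-1}=D_\ell+u_\ell(Q_\ell-Q_{\ell-1})$. Starting from $-z^2/(2\eta_i)$, repeated use of \eqref{eq:quad} gives
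\[
-\frac{Q_0}{2D_0}-\sum_{\ell=1}^{L'+1}\frac1{2u_\ell}\log\frac{D_{\ell-1}}{D_\ell}=-\frac12I(\eta_i,Q).\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:upper}}\label{sec:upper}

Fix $L$ and a path $q\in\cQ$ that is constant on each interval $[u_\ell,u_{\ell+1})$. We begin with the model without equations.

\begin{lemma}\label{lem:initial}
For large $N$ and all $\delta$,
\[
A_N(0,\delta,0)+\frac N2\sum_{s,\ell}\delta_{s\ell}\int_{u_\ell}^1q_s\le N\sum_s\gamma_sS(q_s)+C(\log N+|\delta|).
\]
\end{lemma}

\begin{proof}
The recursion in (C1) is additive over species, so we consider one species. Write $n=N_s$, $n'=n-3$ and $\sigma_\ell=N\delta_{s\ell}/n'$. Let $Q=q_s$, with values $Q_0,\dots,Q_L$ and $Q_{L+1}=1$. Put
\[
\lambda_\ell=\chi_Q(Q_\ell)=1-u_\ell Q_\ell-\int_{u_\ell}^1Q,\qquad D_0=\frac1{\lambda_0},\qquad D_\ell=D_{\ell-1}+u_\ell\sigma_\ell .
\]
Then $\lambda_{\ell-1}-\lambda_\ell=u_\ell(Q_\ell-Q_{\ell-1})$, $\lambda_L=1-Q_L$, and
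\[
2S(Q)=\frac{Q_0}{\lambda_0}+\sum_{\ell=1}^L\frac1{u_\ell}\log\frac{\lambda_{\ell-1}}{\lambda_\ell}+\log\lambda_L.
\]

A coordinate of a uniform point of $S^{n-1}$ has density at most $\sqrt n(1-r^2)^{n'/2}$. Also $\log(1-r^2)\le D_L(1-r^2)-1-\log D_L$. Maximizing over $r$, we find for every $w\in\R^n$ that
\[
\log\int e^{\sqrt{n'}\,w\cdot x}dx\le\log(2\sqrt n)+\frac{|w|^2}{2D_L}+\frac{n'}2(D_L-1-\log D_L).
\]
We use this with $w=\sum_\ell\sqrt{\sigma_\ell}\,z_{s,a|\ell}$. The recursion is monotone, and by \eqref{eq:quad} it turns $|w|^2/(2D_L)$ into $nG/2$, where
\[
G=\frac{\sigma_0}{D_0}+\sum_{\ell=1}^L\frac1{u_\ell}\log\frac{D_\ell}{D_{\ell-1}}.
\]
Since $D_0\ge1$, we have $G\le\sum_\ell\sigma_\ell\le C|\delta|$. So we may replace $nG/2$ by $n'G/2$, and it suffices to prove
\begin{equation}\label{eq:dual}
2S(Q)-G+\log D_L\ge D_L-1-\sum_{\ell=0}^L\sigma_\ell\Big(1-\int_{u_\ell}^1Q\Big).
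\end{equation}

Consider the linear form $\mathcal T(w)=\sum_{\ell=1}^Lu_\ell^{-1}(w_{\ell-1}-w_\ell)+w_L$ on $\R^{L+1}$. The coefficients of $w_1,\dots,w_L$ in it are negative. The left side of \eqref{eq:dual} equals $Q_0D_0-\sigma_0\lambda_0+\mathcal T((\log(D_\ell\lambda_\ell))_\ell)$. Since $D_0\lambda_0=1$ and $\log w\le w-1$, this is at least
\begin{align*}
&Q_0D_0-\sigma_0\lambda_0+\mathcal T((D_\ell\lambda_\ell)_\ell)-1\\
&\qquad=Q_0D_0+\sum_{\ell=1}^{L+1}D_{\ell-1}(Q_\ell-Q_{\ell-1})-\sum_{\ell=0}^L\sigma_\ell\lambda_\ell-1
=D_L-1-\sum_{\ell=0}^L\sigma_\ell(u_\ell Q_\ell+\lambda_\ell).
\end{align*}
This is the right side of \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Define
\[
\Phi(t,\delta,y)=A_N(t,\delta,y)+\frac N2\sum_{s,\ell}\delta_{s\ell}\Big(\int_{u_\ell}^1q_s-\frac1L\Big)-N^{3/4}\sum_j2^{-j}(y_j-1)^2,
\]
and let $\Phi^*(t)$ be its supremum over $\delta$ and $y$. By \eqref{eq:dt}, \eqref{eq:dy} and Lemma \ref{lem:initial},
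\begin{equation}\label{eq:coercive}
\Phi(t,\delta,y)\le N\sum_s\gamma_sS(q_s)+CN^{3/4}-\Big(\frac N{2L}-C\Big)|\delta|.
\end{equation}
At $\delta=0$ and $y=(1,1,\dots)$ we have $\Phi\ge-\beta t/2$. Also $\Phi$ is continuous when $[0,3]^\N$ carries the product topology. Hence for large $N$ and $t\le\alpha N$ the supremum is attained, at a point with $|\delta|=O(1)$.

By \eqref{eq:dy}, $\partial_{y_j}\Phi$ is positive for $y_j<1$ and negative for $y_j>2$. So every maximizer has $y\in[1,2]^\N$. Comparison with $y\pm he_j$ gives $\Delta_j\le2^{1-j}N^{3/4}h^2\le N^{1/2}$. Thus every sequence of maximizers is regular.

The function $\Phi^*$ is $\beta/2$-Lipschitz. Where it is differentiable, its derivative equals $\partial_tA_N$ at any maximizer. Choose such points $t_N\in(0,\alpha N)$ at which the derivative is within $1/N$ of its essential supremum. Given any subsequence, apply Lemma \ref{lem:cavity} to corresponding maximizers. Along a further subsequence,
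\begin{equation}\label{eq:slope}
(\Phi^*)'(t_N)\to-\tfrac12I(1/\beta,\xi\circ\bar q).
\end{equation}

We now compare $\bar q$ with $q$. At a maximizer the right derivative in $\delta_{s\ell}$ is nonpositive. By \eqref{eq:dd},
\[
\E\la R_s^{12}\,1\{a^1\wedge a^2\ge\ell\}\ra\ge\int_{u_\ell}^1q_s-\frac1L.
\]
By (C2), the event on the left has probability $1-u_\ell$. The left side is therefore at most the integral over $[u_\ell,1]$ of the quantile function of $R_s^{12}$. Pass to the limit using Lemma \ref{lem:cavity}(i). Since the mesh of the grid is below $1/L$, we obtain
\begin{equation}\label{eq:icx}
\int_u^1(\bar q_s-q_s)\ge-\frac2L\qquad\text{for all }u\in[0,1]\text{ and }s\le k.
\end{equation}

Write $\xi\circ\bar q-\xi\circ q=\sum_sc_s(\bar q_s-q_s)$, where $c_s=\int_0^1\partial_s\xi((1-\vartheta)q+\vartheta\bar q)\,d\vartheta$. On $[0,1]$, the function $c_s1_{[u,1]}$ is nonnegative, nondecreasing and at most $\partial_s\xi(\one)$. It is thus an integral of indicators of intervals ending at $1$, with total mass at most $\partial_s\xi(\one)$. So \eqref{eq:icx} gives
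\[
\int_u^1(\xi\circ\bar q-\xi\circ q)\ge-\frac{C_0}L,\qquad C_0=2\sum_s\partial_s\xi(\one).
\]
For a scalar path with $Q=1$ on $[1,\infty)$, we have $\chi_Q(t)=1-\max_{u\in[0,1]}(tu+\int_u^1Q)$. Hence $\chi_{\xi\circ\bar q}\le\chi_{\xi\circ q}+C_0/L$, and
\[
I(1/\beta,\xi\circ\bar q)\ge I(1/\beta,\xi\circ q)-C_0\beta^2/L.
\]
Insert this in \eqref{eq:slope}, integrate over $t$, and bound $\Phi^*(0)$ by \eqref{eq:coercive}. With \eqref{eq:depoisson},
\[
\limsup_Nf_N(\beta)\le\limsup_N\frac{\Phi^*(\alpha N)}N\le\cP_\beta(q)+\frac{\alpha C_0\beta^2}{2L}.
\]
Finally, let $q\in\cQ$ be arbitrary. Apply this bound to the step path with values $q(u_\ell)$ and let $L\to\infty$. These paths converge to $q$ in $L^1$ and stay uniformly below $1$ on $[0,1)$, so $\cP_\beta$ converges as well.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}\label{sec:lower}

Here $\delta=0$, and we drop it from the notation. Fix a large integer $n$ and $\eta\in(0,\frac12)$. In this section constants do not depend on $n$ or $\eta$. Terms $o(1)$ refer to $N\to\infty$ and are uniform in $y$. Let $n_s=\gamma_sn+O(1)$ be the difference between the values of $N_s$ at $N$ and at $N-n$, and let $\bar n=\sum_sn_s$. Put $t=\alpha(N-n)$. All Gibbs averages refer to the model on $X_N$ with parameters $(t,y)$.

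Let $\Gamma_s$ be fresh standard Gaussian $n_s\times N_s$ matrices, and write $\Gamma x=(\Gamma_sx_s)_s\in\R^{\bar n}$. The next lemma compares deleting $\bar n$ dimensions with adding the linear equations $\Gamma x\approx0$.

\begin{lemma}\label{lem:slice}
We have
\[
A_N(t,y)-A_{N-n}(t,y)\ge-\E\log\la e^{-|\Gamma x|^2/(2\eta)}\ra+\frac{\bar n}2\log\eta-Cn\eta-o(1).
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the event that $\|\Gamma_s\Gamma_s^{\mathsf T}/N_s-\mathrm{Id}\|\le N^{-1/4}$ for all $s$. Its probability tends to one. Fix $\Gamma\in\mathcal G$. For $w\in[-1,1]^{\bar n}$, put
\[
\rho_s=w_s^{\mathsf T}(\Gamma_s\Gamma_s^{\mathsf T})^{-1}w_s\le2|w_s|^2/N_s.
\]
Under $dx$, the density of $\Gamma x$ at $w$ is proportional to $\prod_s(1-\rho_s)^{(N_s-n_s-2)/2}$. By Stirling's formula it equals $(2\pi)^{-\bar n/2}e^{-|w|^2/2+o(1)}$, uniformly in $w$ and $\Gamma\in\mathcal G$. Given $\Gamma x=w$, the point $x$ is uniform on a translated and rescaled copy of $X_{N-n}$. An overlap $R'$ in $X_{N-n}$ corresponds to the overlap $(\rho_s+(1-\rho_s)R_s')_s$ in $X_N$. Let $Z(w)$ be the average of $e^{\cH}$ over this slice. We claim that
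\begin{equation}\label{eq:latitude}
\E\log Z(w)\ge A_{N-n}(t,y)-C|w|^2-o(1).
\end{equation}

Let $\rho_*=\max_s\rho_s$. The covariance $\xi_\rho(R')$ of an equation on the slice differs from $\xi(R')$ by at most $C\rho_*$. The covariance of the perturbation changes by at most $CN^{3/4}\rho_*$. Both differences vanish on the diagonal. Join the two families of fields by the usual Gaussian interpolation. The diagonal terms vanish, so the equations contribute
\[
-\frac{\beta^2}2\,\E\Big\la(\xi_\rho-\xi)(R'^{\,12})\sum_{i\le\Pi_t}F_i(x^1)F_i(x^2)\Big\ra
\]
to the derivative of the expected logarithm, where the fields and the average are the interpolating ones. The average $\la\sum_iF_i^2\ra$ is nonincreasing in $\beta$ and has mean $t$ at $\beta=0$. The whole derivative is therefore at most $CN\rho_*\le C|w|^2$ in absolute value. Changing the factor $N^{3/8}$ to $(N-n)^{3/8}$ costs $O(nN^{-1/4})$. This proves \eqref{eq:latitude}.

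Let $\mu$ be the law $\mathcal N(0,\eta\,\mathrm{Id})$ conditioned on $[-1,1]^{\bar n}$. By Chebyshev's inequality, $e^{-|w|^2/(2\eta)}dw\ge(2\pi\eta)^{\bar n/2}(1-\eta)^{\bar n}\mu(dw)$. Consequently,
\[
Z\,\la e^{-|\Gamma x|^2/(2\eta)}\ra\ge\eta^{\bar n/2}(1-\eta)^{\bar n}e^{-o(1)}\int e^{-|w|^2/2}Z(w)\,\mu(dw).
\]
Take logarithms, and use Jensen's inequality, \eqref{eq:latitude} and $\int|w|^2d\mu\le\bar n\eta$. This proves the inequality of the lemma with the expectation conditioned on any $\Gamma\in\mathcal G$. The variable $\log\la e^{-|\Gamma x|^2/(2\eta)}\ra$ is bounded in $L^2$ as $N\to\infty$, again by Jensen's inequality. Removing the conditioning on $\mathcal G$ therefore changes its mean by $o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Raising $t$ to $\alpha N$ adds an independent Poisson number $\Pi'$ of fresh equations $F_i'$, with $\E\Pi'=\alpha n$. By Lemma \ref{lem:slice},
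\[
A_N(\alpha N,y)-A_{N-n}(\alpha(N-n),y)\ge V_N(y)-Cn\eta-o(1),
\]
where
\[
V_N(y)=\E\log\big\la e^{-\beta\sum_{i\le\Pi'}F_i'(x)^2/2}\big\ra-\E\log\la e^{-|\Gamma x|^2/(2\eta)}\ra+\frac{\bar n}2\log\eta.
\]
This is bounded uniformly in $N$ and $y$.

Let the $y_j$ be independent and uniform on $[1,2]$. By convexity and \eqref{eq:dy}, $\E_y\Delta_j\le CN^{3/4}h^2=C\sqrt N$. Hence the set $\mathcal Y_N=\{y:\sum_j2^{-j}\Delta_j\le N^{9/16}\}$ has probability tending to one, and
\[
\E_yV_N\ge\inf_{\mathcal Y_N}V_N-o(1).
\]
Any choice of $y_N\in\mathcal Y_N$ gives a regular sequence. From any subsequence, extract one along which the $n_s$ are constant and Lemma \ref{lem:cavity} applies. Each coordinate of $\Gamma_sx_s$ is a Gaussian field with mixture $\nu(r)=r_s$. Conditioning on $\Pi'$ and using dominated convergence, we get
\[
V_N(y_N)\to\sum_s\frac{n_s}2\big(I(\eta,\bar q_s)+\log\eta\big)-\frac{\alpha n}2I(1/\beta,\xi\circ\bar q).
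\]
Define $q\in\cQ$ by $q_s=\bar q_s^{[\eta]}$. By \eqref{eq:SI}, $I(\eta,\bar q_s)+\log\eta\ge2S(q_s)$ and $0\le S(q_s)\le1/\eta$. By \eqref{eq:Ifacts}, replacing $\bar q$ by $q$ changes $I(1/\beta,\xi\circ\bar q)$ by at most $C\eta$. The limit is therefore at least $n\cP_\beta(q)-Cn\eta-C/\eta$.

With $B_N=\E_yA_N(\alpha N,y)$, we have shown that
\[
\liminf_N(B_N-B_{N-n})\ge n\inf_\cQ\cP_\beta-Cn\eta-C/\eta.
\]
Sum these increments and use \eqref{eq:depoisson}. This gives $\liminf_Nf_N(\beta)\ge\inf_\cQ\cP_\beta-C\eta-C/(n\eta)$. Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\section{Proof of Lemmas \ref{lem:jac} and \ref{lem:second}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:jac}]
For $x\in X_{N'}$, let $J'(x)$ be the derivative of $F$ along $X_{N'}$, and let $J''(x)$ be the derivative in the additional coordinates. For fixed $x$, in frames adapted to the species, these matrices have independent centered Gaussian entries. The variance in a column of species $s$ is $\partial_s\xi(\one)>0$. The field $J''$ is uncorrelated with $F|_{X_{N'}}$, and hence independent of it.

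The matrix $J'(x)$ has $\alpha N+O(1)$ rows and $(1-\epsilon)N+O(1)$ columns. So for some $c_1>0$, with probability at least $\frac12$, all of its $M$ singular values exceed $3c_1\sqrt N$. Consider a matrix with at least $\epsilon N/4$ singular values below $2c_1\sqrt N$. By the Hoffman--Wielandt inequality, it is at Frobenius distance at least $c_1\sqrt\epsilon N/2$ from that event. By Gaussian concentration, $J'(x)$ is such a matrix with probability at most $e^{-cN^2}$.

The singular values of $J'(x)$ are $C\Lambda_N\sqrt N$-Lipschitz in $x$. Take a union bound over a net of $X_{N'}$ with small fixed mesh, which has $e^{O(N)}$ points, and use \eqref{eq:Lambda}. With probability tending to one, for every $x\in X_{N'}$ at most $\epsilon N/4$ singular values of $J'(x)$ are below $c_1\sqrt N$.

Let $U\subset\R^M$ be the span of the corresponding left singular vectors at $x^*$. Both $x^*$ and $U$ are determined by $F|_{X_{N'}}$. Conditionally, $J''(x^*)^{\mathsf T}|_U$ is a Gaussian matrix with $\epsilon N+O(1)$ rows and at most $\epsilon N/4$ columns. With probability tending to one, its singular values exceed $c_2\sqrt N$, and $\|J''(x^*)\|\le C\sqrt N$. For $v=v_1+v_2$ with $v_1\in U$ and $v_2\perp U$, we get
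\[
|J^{\mathsf T}v|\ge\sqrt N\max\big(c_1|v_2|,\ c_2|v_1|-C|v_2|\big)\ge c\sqrt N|v|.\qedhere
\]
\end{proof}

For the rest of the section, $\xi$ is pure, $\alpha\ge1$, $\theta\in(0,1)$ and $\cE_1=\cE_1(\alpha)$. We regard $\tau$ as species $0$, with $p_0=1$, $\gamma_0=\alpha$ and $N_0=M$. Sums and products now run over $0\le s\le k$. For $\omega=(\tau,x)$, put $h(\omega)=F(x)\cdot\tau$ and
\[
\mathcal J(\omega)=\big(h(\omega),\,(p_s^{-1/2}\nabla_sh(\omega))_s\big),
\]
where $\nabla_s$ is the spherical gradient in species $s$. This is a standard Gaussian vector of dimension $d=(1+\alpha)N+O(1)$. Also $|F(x)|^2=h^2+|\nabla_0h|^2\le|\mathcal J|^2$. Let $e$ be the unit vector of the coordinate $h$. Let $\mathcal L$ be the density of $\mathcal N(\sqrt{\theta N\cE_1}\,e,(1-\theta)\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$.

For two points with overlaps $r_0,\dots,r_k$, put $a_s=r_s^2$ and $z=\theta\prod_sr_s^{p_s}$. We discard the null set where some $a_s\in\{0,1,|z|\}$, and define
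\[
\zeta_s=\frac{a_s^2-z^2}{a_s(1-a_s)},\qquad K(w)=\frac1w+1+\sum_s\frac{p_s(1-a_s)}{a_s-w}.
\]
Note that $1+\zeta_s=(1-z^2/a_s)/(1-a_s)$ and $z^2/a_s\le\theta^2$. In Appendix \ref{app:cov} we show that $1/K(z)\le1$ and
\begin{gather}
\E[\mathcal L(\mathcal J(\omega))\mathcal L(\mathcal J(\omega'))]\le C\,e^{N\cE_1/K(z)}\prod_s(1-z^2/a_s)^{-(N_s-2)/2},\label{eq:mehler}\\
wK(w)\prod_s(1-w/a_s)>0\qquad\text{for }w=\pm z.\label{eq:positive}
\end{gather}
For two species and $\theta=1$, the quantities $1/K(z)$ and $-\frac12\sum_s\gamma_s\log(1+\zeta_s)$ are, up to normalization, the functions $k_{p,q}$ and $g_{p,q,\gamma}$ of \cite{Kivimae}.

\begin{lemma}\label{lem:key}
We have $2\cE_1/K(z)\le\sum_s\gamma_s\log(1+\zeta_s)$.
\end{lemma}

\begin{proof}
Let $w=|z|$. Adding fractions gives the identity
\begin{equation}\label{eq:reflect}
K(w)+K(-w)=2B,\qquad B=1+\sum_s\frac{p_s}{\zeta_s}.
\end{equation}
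By \eqref{eq:positive}, $K(-w)<0$.

Suppose first that $a_s>w$ for all $s$. Then all $\zeta_s$ are positive, and $K(w)>2B>0$. Thus $2/K(z)\le1/B$ for either sign of $z$. The claim follows from
\[
B\sum_s\gamma_s\log(1+\zeta_s)\ge\alpha(1+1/\zeta_0)\log(1+\zeta_0)\ge\alpha\ge\cE_1.
\]

Suppose now that $a_j<w$ for some $j$. This forces $p_j=1$. The index $j$ is unique, because $a_sa_j>w^2$ for $s\ne j$. So $\zeta_j\in(-1,0)$ and the other $\zeta_s$ are positive. By \eqref{eq:positive}, $K(w)<0$. By \eqref{eq:reflect}, both $K(w)$ and $K(-w)$ lie in $(2B,0)$. Put $m=-1/B>0$, so that $2/K(z)\le-m$. Put $b_s=m/\zeta_s$ for $s\ne j$. Solving the definition of $B$ for $\zeta_j$, we find
\[
-\sum_s\gamma_s\log(1+\zeta_s)=\gamma_j\log\Big(1+\frac m{1+\sum_{s\ne j}p_sb_s}\Big)-\sum_{s\ne j}\gamma_s\log\Big(1+\frac m{b_s}\Big).
\]
We need the right side to be at most $m\cE_1$. For $j=0$ this is the definition of $\cE_1$. For $j\ne0$ the right side is nonpositive: since $\gamma_j\le1\le\gamma_0$, the term $s=0$ alone outweighs the first term.
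\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Let
\[
Y=\int\mathcal L(\mathcal J(\omega))\,1\big\{|\mathcal J(\omega)-\sqrt{\theta N\cE_1}\,e|^2\le2(1-\theta)d\big\}\,d\omega.
\]
Markov's inequality under the tilted law gives $\E Y\ge\frac12$. For large $N$, the event $\{Y>0\}$ implies the event in the lemma.

Under $d\omega\,d\omega'$ the overlaps are independent, with densities at most $\sqrt{N_s}(1-a_s)^{(N_s-3)/2}$. Dropping the indicators and using \eqref{eq:mehler},
\[
\E Y^2\le N^C\sup_r\exp\Big(\frac{N\cE_1}{K(z)}-\sum_s\frac{N_s-3}2\log(1+\zeta_s)\Big).
\]
Recall that $1/K(z)\le1$ and $1+\zeta_s\ge1-\theta^2$. So the exponent is negative if some $\zeta_s$ exceeds a large constant. Otherwise, replacing $N_s-3$ by $\gamma_sN$ changes it by $O(1)$, and then it is nonpositive by Lemma \ref{lem:key}. Thus $\E Y^2\le N^C$, and $\P(Y>0)\ge(\E Y)^2/\E Y^2$ completes the proof.
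\end{proof}

\appendix

\section{Covariance Computations}\label{app:cov}

We use the notation of Section \ref{sec:lemmas}. At $\omega_s$, take $(\omega_s'-r_s\omega_s)/\sqrt{1-a_s}$ as the first tangent vector. At $\omega_s'$, take $(\omega_s-r_s\omega_s')/\sqrt{1-a_s}$. These two vectors have inner product $-r_s$. Complete both frames with one orthonormal basis of $\{\omega_s,\omega_s'\}^\perp$. The value $\mathcal L(\mathcal J)$ does not depend on the frame.

Let $\Xi=\prod_sr_s^{p_s}$ be the covariance of $h$, and let $\Sigma=\E[\mathcal J(\omega)\mathcal J(\omega')^{\mathsf T}]$. Put $v_s=\sqrt{p_s(1-a_s)}/r_s$. Differentiating $\Xi$, we find that the nonzero entries of $\Sigma$ are as follows:
\begin{itemize}
\item $\Xi$ between the two values of $h$;
\item $\Xi v_s$ between $h$ and the first direction of species $s$;
\item $\Xi v_sv_{s'}$ between the first directions of distinct species $s$ and $s'$;
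\item $\Xi\big((p_s-1)(1-a_s)/a_s-1\big)=\Xi(v_s^2-1/a_s)$ between the first directions of species $s$;
\item $\Xi/r_s$ on the diagonal, for each of the $N_s-2$ common directions of species $s$.
\end{itemize}
Thus $\Sigma$ is symmetric, and $\|\Sigma\|\le1$ by the Cauchy--Schwarz inequality. Let $\Sigma_0$ be the block of size $k+2$ formed by $h$ and the first directions, and let $v=(1,v_0,\dots,v_k)$. With matching signs,
\[
\mathrm{Id}\pm\theta\Sigma_0=\mathrm{diag}\big(1,(1-w/a_s)_s\big)+w\,vv^{\mathsf T},\qquad w=\pm z.
\]
Both matrices are positive definite. Their determinants are the left side of \eqref{eq:positive}, which proves that inequality. The Sherman--Morrison formula gives
\[
0<e^{\mathsf T}(\mathrm{Id}+\theta\Sigma)^{-1}e=1-1/K(z).
\]

In one dimension, the density of $\mathcal N(\sqrt\theta\,W,1-\theta)$ with respect to $\mathcal N(0,1)$ is $\sum_j\theta^{j/2}\mathsf h_j(W)\mathsf h_j(\cdot)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials. Evaluate it at two standard Gaussians with correlation $c$. By Mehler's formula, the product has mean
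\[
\sum_j(\theta c)^j\mathsf h_j(W)^2=(1-\theta^2c^2)^{-1/2}\exp\Big(\frac{\theta c\,W^2}{1+\theta c}\Big).
\]
Applying this in an eigenbasis of $\Sigma$, we obtain
\[
\E[\mathcal L(\mathcal J(\omega))\mathcal L(\mathcal J(\omega'))]=\det(\mathrm{Id}-\theta^2\Sigma^2)^{-1/2}\,e^{N\cE_1/K(z)}.
\]
The block $\Sigma_0$ contributes at most $(1-\theta^2)^{-(k+2)/2}$ to the first factor. This proves \eqref{eq:mehler}.

\section{Cascades and Overlap Arrays}\label{app:rpc}

Let $(v_a)_{a\in\N^L}$ be a Ruelle cascade with parameters $0<u_1<\dots<u_L<1$, and let $u_0=0$. Attach i.i.d.\ Gaussian vectors to the vertices of the tree. Let $X(a)=X_L(z_{a|0},\dots,z_{a|L})$, where $X_L$ is bounded above by a function of linear growth and below by one of quadratic growth. Define recursively
\[
X_{\ell-1}=u_\ell^{-1}\log\E_{z_\ell}e^{u_\ell X_\ell}.
\]
For the first two facts below, see \cite[Chapters 2 and 4]{PanBook}.

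\medskip\noindent\textbf{(C1)} Given the vector at the root, $\log\sum_av_ae^{X(a)}$ has mean $X_0$. Its conditional variance is bounded by a constant that depends only on $(u_\ell)$. Indeed, for the unnormalized weights $w_a$, the sum $\sum_aw_ae^{X(a)}$ has the law of $e^{X_0}\sum_aw_a$, and $\log\sum_aw_a$ has finite variance.

\medskip\noindent\textbf{(C2)} Sample $a^1,a^2$ with weights proportional to $v_ae^{X(a)}$. Averaged over the cascade and the vectors, the probability of $\{a^1\wedge a^2\ge\ell\}$ is $1-u_\ell$.

\medskip
For quadratic functions the recursion is explicit. If $g$ is a standard Gaussian, $u>0$, $\sigma\ge0$ and $D(D-u\sigma)>0$, then
\begin{equation}\label{eq:quad}
\frac1u\log\E\exp\Big(\frac{u(z+\sqrt\sigma g)^2}{2D}\Big)=\frac{z^2}{2(D-u\sigma)}+\frac1{2u}\log\frac D{D-u\sigma}.
\end{equation}

Now let $(R^{ij})$ be a limit in law of overlap arrays sampled from random probability measures on $X_N$. Assume that
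\begin{equation}\label{eq:GG}
m\,\E[f\,\psi(R^{1,m+1})]=\E[f]\,\E[\psi(R^{12})]+\sum_{i=2}^m\E[f\,\psi(R^{1i})]
\end{equation}
for all $m\ge2$, all bounded measurable $f$ of $(R^{ij})_{i,j\le m}$, and all bounded measurable $\psi$ on $[-1,1]^k$. Put $\bar R^{ij}=\sum_{s=1}^k\gamma_sR_s^{ij}$. By Talagrand's positivity principle, $\bar R^{12}\ge0$. By ultrametricity \cite{PanUM}, the law of $(\bar R^{ij})_{i\ne j}$ is determined by that of $\bar R^{12}$. It is the limit of any sequence of cascade arrays whose one-overlap laws converge to this law \cite[Chapter 2]{PanBook}. By synchronization \cite{PanMS}, there are nondecreasing Lipschitz maps $T_s:[0,1]\to[0,1]$ with $R_s^{ij}=T_s(\bar R^{ij})$ almost surely. Composing the $T_s$ with the quantile function of $\bar R^{12}$ gives the form that we use.

\medskip\noindent\textbf{(C3)} There is $\bar q\in\cQ_1$ such that $R^{12}$ has the law of $\bar q(U)$, with $U$ uniform on $[0,1)$. Moreover, there are step paths converging to $\bar q$ in $L^1$, with values $q_\ell$ on intervals $[u_\ell,u_{\ell+1})$, whose cascade arrays $(q_{a^i\wedge a^j})_{i\ne j}$ converge in law to $(R^{ij})_{i\ne j}$.

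\end{document}
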